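# A short proof of strong convergence for an inertial Krasnosel'skiĭ-Mann iterative algorithm with step-size parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Artsawang, Plubtieng, Bagdasar, Ungchittrakool, Baiya and Thammasiri introduced an inertial Krasnosel'skiĭ-Mann algorithm for a nonexpansive mapping of a real Hilbert space that has a fixed point. Assuming summable perturbations and certain conditions on the parameters, they proved strong convergence to the fixed point of least norm. We derive their theorem from a single recursive inequality for a weighted sum of two squared distances. The proof needs no asymptotic regularity, weak compactness or demiclosedness, and the only theorem it quotes is the Banach contraction principle. It also shows, with the other hypotheses retained, that the relaxation parameters need not have bounded variation and may tend to 1 sufficiently slowly.

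*Mathematics Subject Classification.* 47H09, 47J25.

*Key words and phrases.* Mann-type algorithm, Halpern iteration, nonexpansive mapping, fixed point of least norm, Lyapunov function.

## 1. Introduction

In this paper, $H$ is a real Hilbert space and $I$ is its identity mapping. A mapping $T:H\to H$ is *nonexpansive* if $\|Tu-Tv\|\le\|u-v\|$ for all $u,v\in H$. We write $F(T)$ for its set of fixed points. When this set is nonempty, it has a unique element of least norm, denoted by $P_{F(T)}(0)$.

**Fixed Point Problem:** Given a nonexpansive $T$ with $F(T)\neq\emptyset$, approximate $\hat x:=P_{F(T)}(0)$ in norm.

The Krasnosel'skiĭ-Mann iteration [10], $x_{n+1}=(1-b_n)x_n+b_nTx_n$, need not converge in norm. In 1967, Halpern [8] considered instead

$$x_{n+1}=\sigma_nTx_n,\qquad \sigma_n\in[0,1].$$

By a theorem of Wittmann [12], this sequence converges strongly to $\hat x$ whenever $\sigma_n\to1$ and

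$$\sum_{n=1}^\infty(1-\sigma_n)=+\infty,\qquad \sum_{n=1}^\infty|\sigma_{n+1}-\sigma_n|<+\infty. \tag{1.1}$$

In 2019, Boţ et al. [2] studied the combined scheme

$$x_{n+1}=(1-b_n)\sigma_nx_n+b_nT(\sigma_nx_n),$$

which Cheval et al. [4] later related to a modified Halpern iteration. In 2024, Artsawang et al. [1] proposed the following method:

$$(\textbf{Algorithm 1})\quad\begin{cases}x_0,x_1\in H,\\ y_n=x_n+\theta_n(x_n-x_{n-1}),\\ z_n=(1-a_n)Ty_n,\\ x_{n+1}=\sigma_nz_n+b_n\big(T(\sigma_nz_n)-\sigma_nz_n\big)+\varepsilon_n,\quad \forall n\ge1,\end{cases}$$

where $a_n,b_n\in[0,1)$, $\sigma_n\in[0,1]$, $\theta_n\ge0$ and $\varepsilon_n\in H$. Their main result [1, Theorem 3.2] states that $x_n\to\hat x$ if $\sup_n\theta_n<1$, (1.1) holds, and

$$\sum_{n=1}^\infty\big(a_n+\|\varepsilon_n\|+\theta_n\|x_n-x_{n-1}\|\big)<+\infty, \tag{1.2}$$

$$\sigma_n\to1,\qquad \limsup_{n\to\infty}b_n<1,\qquad \sum_{n=1}^\infty|b_{n+1}-b_n|<+\infty. \tag{1.3}$$

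The closest earlier result is that of Dinis and Pinto [6, Theorem 1.1] on the alternating Halpern-Mann iteration. It covers the case in which $a_n$, $\theta_n$ and $\varepsilon_n$ vanish and $\liminf b_n>0$.

After establishing boundedness, the proof in [1] has four stages:

1. A recursive inequality gives $\|x_{n+1}-x_n\|\to0$.
2. It is deduced that $\|T(\sigma_nz_n)-\sigma_nz_n\|\to0$.
3. Weak compactness, the demiclosedness principle and the variational characterization of the projection give $\limsup\langle-\hat x,z_n-\hat x\rangle\le0$.
4. Another recursive inequality gives $x_n\to\hat x$.

For related iterations, there are known substitutes for the third stage. Shioji and Takahashi [11] compare the iterates with Browder's approximating curve [3], using Banach limits. Kohlenbach [9], Dinis and Pinto [6], and Dumitru and Leuştean [7] avoid weak compactness by quantitative arguments. All of these proofs still rely on asymptotic regularity, which is the content of the first two stages.

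Our proof omits the first three stages. We also use Browder's curve, but we fix one point $q=T(sq)$, with $0<s<1$, and build it into the quantity to be estimated:

$$\|z_n-\hat x\|^2+\frac{1-\sigma_n}{\sigma_n-s}\,\|z_n-q\|^2 .$$

With this weight, the term that the first three stages serve to control cancels exactly. We never compare two consecutive relaxation parameters, so the last assumption in (1.3) is not needed.

## 2. Preliminaries

We need one identity and two classical lemmas, whose short proofs are included. Expanding both sides shows that, for all $x,y\in H$ and $\alpha,\beta\in\mathbb R$,

$$\|\alpha x-\beta y\|^2=\alpha\beta\|x-y\|^2+(\beta-\alpha)\big(\beta\|y\|^2-\alpha\|x\|^2\big). \tag{2.1}$$

The case $\beta=\alpha-1$ is the familiar formula for $\|\alpha x+(1-\alpha)y\|^2$.

The first lemma is due to Browder [3] and Halpern [8]. Its proof is a version of Halpern's argument.

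**Lemma 2.1.** *Let $T:H\to H$ be nonexpansive with $F(T)\ne\emptyset$. For $s\in(0,1)$, let $q_s$ be the fixed point of the contraction $x\mapsto T(sx)$. Then $F(T)$ has a unique element $\hat x$ of least norm, and $q_s\to\hat x$ as $s\uparrow1$.*

*Proof.* Let $q_1$ be any point of $F(T)$. For $0<s<r\le1$, nonexpansiveness and (2.1) give

$$\|q_s-q_r\|^2\le\|sq_s-rq_r\|^2=sr\|q_s-q_r\|^2+(r-s)\big(r\|q_r\|^2-s\|q_s\|^2\big).$$

Since $1-sr\ge r-s>0$, we obtain

$$\|q_s-q_r\|^2\le r\|q_r\|^2-s\|q_s\|^2. \tag{2.2}$$

Thus $s\|q_s\|^2$ is nondecreasing in $s$ and at most $\|q_1\|^2$, so it converges as $s\uparrow1$. By (2.2) and completeness, $q_s$ converges to some $\hat x$, and $T\hat x=\hat x$ by continuity. Taking $r=1$ and $s\uparrow1$ in (2.2) gives $\|\hat x-q_1\|^2\le\|q_1\|^2-\|\hat x\|^2$. Hence every other fixed point has larger norm. □

The second lemma is a form of [13, Lemma 2.5].

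**Lemma 2.2.** *Let $\sigma_n\in[0,1]$ and $\zeta_n\ge0$ satisfy $\sum(1-\sigma_n)=+\infty$ and $\sum\zeta_n<+\infty$, and let $\eta_n\to\eta$ in $\mathbb R$. If a real sequence $(c_n)$ satisfies*

$$c_{n+1}\le\sigma_nc_n+(1-\sigma_n)\eta_n+\zeta_n$$

*for all large $n$, then $\limsup c_n\le\eta$.*

*Proof.* Let $\eta'>\eta$. For all large $m$ and all $n\ge m$, induction gives

$$c_{n+1}-\eta'\le(c_m-\eta')\prod_{k=m}^n\sigma_k+\sum_{k=m}^n\zeta_k .$$

The product tends to $0$ as $n\to\infty$, because $\sigma_k\le e^{-(1-\sigma_k)}$. Let $n\to\infty$, then $m\to\infty$, and then $\eta'\downarrow\eta$. □

## 3. Main results

We study Algorithm 1 under the following assumption.

**Condition 3.1.** *The sequences $(a_n),(b_n)\subseteq[0,1)$, $(\sigma_n)\subseteq[0,1]$, $(\theta_n)\subseteq[0,+\infty)$ and $(\varepsilon_n)\subseteq H$ are such that (1.1) and (1.2) hold, and*

$$\lim_{n\to\infty}\frac{1-\sigma_n}{1-b_n}=0. \tag{3.1}$$

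**Remark 3.1.** The first two assumptions in (1.3) imply (3.1). Hence the hypotheses of [1, Theorem 3.2] imply Condition 3.1. Note also that (3.1) forces $\sigma_n\to1$.

For the sequences generated by Algorithm 1, we put

$$w_n:=\sigma_nz_n,\qquad u_n:=(1-b_n)w_n+b_nTw_n,$$

so that $x_{n+1}=u_n+\varepsilon_n$. We first deal with the perturbations.

**Lemma 3.1.** *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$, and suppose that Condition 3.1 holds. Then $(z_n)$ and $(u_n)$ are bounded, and $\sum\|z_{n+1}-Tu_n\|<+\infty$.*

*Proof.* We have $y_{n+1}=u_n+e_n$, where $e_n:=\varepsilon_n+\theta_{n+1}(x_{n+1}-x_n)$, and $\sum\|e_n\|<+\infty$ by (1.2).

A closed ball with center $\hat x$ and radius at least $\|\hat x\|$ is convex, contains $0$, and is mapped into itself by $T$. If it contains $y_n$, it therefore contains $Ty_n$, $z_n$, $w_n$ and $u_n$. It also contains $y_{n+1}$ once its radius is increased by $\|e_n\|$. By induction, all these points lie within distance $\|\hat x\|+\|y_1-\hat x\|+\sum_k\|e_k\|$ of $\hat x$.

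Finally, $\|z_{n+1}-Tu_n\|\le\|e_n\|+a_{n+1}\|Ty_{n+1}\|$, which is summable. □

**Theorem 3.2.** *Let $T:H\to H$ be nonexpansive with $F(T)\neq\emptyset$. Under Condition 3.1, the sequence $(x_n)$ generated by Algorithm 1 converges strongly to $\hat x=P_{F(T)}(0)$.*

*Proof.* Fix $s\in(0,1)$, let $q:=q_s=T(sq)$, and put $\eta:=\|\hat x\|^2-s\|q\|^2$. Since $\sigma_n\to1$, we may discard finitely many indices and assume that $\sigma_n\ge(1+s)/2$. Define

$$\lambda_n:=\frac{1-\sigma_n}{\sigma_n-s}\in[0,1],\qquad E_n(x):=\|x-\hat x\|^2+\lambda_n\|x-q\|^2 .$$

We follow one iteration, from $z_n$ through $w_n$ and $Tu_n$ to $z_{n+1}$.

Since $w_n=\sigma_nz_n$, identity (2.1) gives

$$\begin{aligned}\|w_n-\hat x\|^2&=\sigma_n\|z_n-\hat x\|^2+(1-\sigma_n)\big(\|\hat x\|^2-\sigma_n\|z_n\|^2\big),\\ \lambda_n\|w_n-sq\|^2&=s\sigma_n\lambda_n\|z_n-q\|^2+(1-\sigma_n)\big(\sigma_n\|z_n\|^2-s\|q\|^2\big).\end{aligned}$$

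When we add these equalities, the terms in $\|z_n\|^2$ cancel. As $s<1$, we get

$$\|w_n-\hat x\|^2+\lambda_n\|w_n-sq\|^2\le\sigma_nE_n(z_n)+(1-\sigma_n)\eta. \tag{3.2}$$

Next, put $d_n:=\|u_n-w_n\|=b_n\|Tw_n-w_n\|$ and $M:=\sup_n\|u_n-sq\|$, which is finite by Lemma 3.1. From $T\hat x=\hat x$, (2.1) and $b_n\ge b_n^2$, we obtain

$$\begin{aligned}\|Tu_n-\hat x\|^2&\le\|u_n-\hat x\|^2\\&=(1-b_n)\|w_n-\hat x\|^2+b_n\|Tw_n-\hat x\|^2-b_n(1-b_n)\|Tw_n-w_n\|^2\\&\le\|w_n-\hat x\|^2-(1-b_n)d_n^2.\end{aligned} \tag{3.3}$$

From $T(sq)=q$ and the inequality $\|x\|^2\le\|y\|^2+2\|x\|\|x-y\|$, we obtain

$$\|Tu_n-q\|^2\le\|u_n-sq\|^2\le\|w_n-sq\|^2+2Md_n. \tag{3.4}$$

Add $\lambda_n$ times (3.4) to (3.3) and apply (3.2). Completing the square gives $2M\lambda_nd_n-(1-b_n)d_n^2\le M^2\lambda_n^2/(1-b_n)$, so

$$E_n(Tu_n)\le\sigma_nE_n(z_n)+(1-\sigma_n)\eta_n,\qquad \eta_n:=\eta+\frac{M^2}{(\sigma_n-s)^2}\cdot\frac{1-\sigma_n}{1-b_n}. \tag{3.5}$$

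Here $\eta_n\to\eta$ by (3.1).

Finally, the functions $E_n$ have a common Lipschitz constant $L$ on a ball containing all the points $z_n$ and $Tu_n$. Hence

$$\zeta_n:=|E_{n+1}(z_{n+1})-E_n(Tu_n)|\le|\lambda_{n+1}-\lambda_n|\,\|z_{n+1}-q\|^2+L\|z_{n+1}-Tu_n\|.$$

Since $|\lambda_{n+1}-\lambda_n|\le\frac4{1-s}|\sigma_{n+1}-\sigma_n|$, the sequence $(\zeta_n)$ is summable by (1.1) and Lemma 3.1. By (3.5), Lemma 2.2 applies to $c_n:=E_n(z_n)$ and yields

$$\limsup_{n\to\infty}\|z_n-\hat x\|^2\le\limsup_{n\to\infty}E_n(z_n)\le\|\hat x\|^2-s\|q_s\|^2 .$$

The left-hand side does not depend on $s$, and the right-hand side tends to $0$ as $s\uparrow1$ by Lemma 2.1. Thus $z_n\to\hat x$. By (3.3), $\|x_{n+1}-\hat x\|\le\|\sigma_nz_n-\hat x\|+\|\varepsilon_n\|\to0$. □

**Remark 3.2.** The limit $0$ in (3.1) cannot be replaced by any positive number. Let $H=\mathbb R$ and $Tx=2-x$, so that $\hat x=1$. For $c\in(0,1)$, take

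$$a_n=\theta_n=\varepsilon_n=0,\qquad \sigma_n=\frac n{n+1},\qquad b_n=1-\frac{1-c}{2(nc+1)}.$$

Then (1.1) and (1.2) hold, and the quotient in (3.1) tends to $2c/(1-c)$, which can be any positive number. If $x_n=1+c$, then

$$x_{n+1}-1=(2b_n-1)(1-w_n)=\frac{c(n+1)}{nc+1}\cdot\frac{nc+1}{n+1}=c.$$

So the sequence started at $x_0=x_1=1+c$ is constant and does not converge to $\hat x$.

## 4. Applications to monotone inclusion problems

The application in [1, Section 4] carries over to Condition 3.1. Let $\Phi,\Psi:H\to2^H$ be maximal monotone. Let $\Pi:H\to H$ be $\mu$-cocoercive with $\mu>0$, that is, $\langle u-v,\Pi u-\Pi v\rangle\ge\mu\|\Pi u-\Pi v\|^2$ for all $u,v\in H$. For $\gamma\in(0,2\mu)$, the resolvents $J_{\gamma\Phi}:=(I+\gamma\Phi)^{-1}$ and $J_{\gamma\Psi}:=(I+\gamma\Psi)^{-1}$ are nonexpansive mappings of $H$. Put

$$T:=J_{\gamma\Phi}\circ(2J_{\gamma\Psi}-I-\gamma\Pi\circ J_{\gamma\Psi})+I-J_{\gamma\Psi}. \tag{4.1}$$

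Davis and Yin [5, Proposition 2.1 and Lemma 2.2] proved that $T$ is nonexpansive and that $J_{\gamma\Psi}(F(T))$ is the set of zeros of $\Phi+\Psi+\Pi$.

**Corollary 4.1.** *In this setting, suppose that $\Phi+\Psi+\Pi$ has a zero. Let $(x_n)$ be generated by Algorithm 1 with $T$ as in (4.1), under Condition 3.1. Then $x_n\to\hat x=P_{F(T)}(0)$, and $J_{\gamma\Psi}(x_n)$ converges strongly to the zero $J_{\gamma\Psi}(\hat x)$ of $\Phi+\Psi+\Pi$.*

*Proof.* By the results just quoted, $T$ is nonexpansive and $F(T)\ne\emptyset$. Apply Theorem 3.2 and the continuity of $J_{\gamma\Psi}$. □

## 5. Conclusion

We obtained the full convergence theorem of [1] from the single recursion (3.5), working only in the norm topology. The cancellation behind (3.2) replaces both asymptotic regularity estimates and the weak cluster point argument. With (1.1) and (1.2) retained, the three assumptions in (1.3) reduce to the single weaker assumption (3.1) (see Theorem 3.2), in which the limit $0$ cannot be replaced by a positive number (see Remark 3.2).
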